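\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ALG}{\ensuremath{\textnormal{\textsc{Alg}}}\xspace}
\newcommand{\OPT}{\ensuremath{\textnormal{\textsc{Opt}}}\xspace}
\newcommand{\AT}{\ensuremath{\textnormal{\textsc{AT}}}\xspace}
\newcommand{\ATup}{\ensuremath{\textnormal{\textsc{ATup}}}\xspace}
\newcommand{\NB}{\ensuremath{\textnormal{\textsc{NB}}}\xspace}
\newcommand{\SLOTS}{\ensuremath{\textnormal{\textsc{Slots}}}\xspace}
\newcommand{\guess}{\hat{a}}
\newcommand{\eps}{\varepsilon}
\newcommand{\FLOOR}[1]{\lfloor #1\rfloor}
\newcommand{\CEIL}[1]{\lceil #1\rceil}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\imp}{imp}
\DeclareMathOperator{\vol}{vol}

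\title{All Optimal Trade-Offs for Online Unit Profit Knapsack\\ with Untrusted Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Online Unit Profit Knapsack Problem is studied with a prediction,
$\guess$, of the average size, $a$, of the items in an optimal solution.
Boyar, Favrholdt, and Larsen gave two algorithms whose competitive ratios
depend on the error $r=a/\guess$. One has ratio $\frac{e-1}{e}$ at $r=1$ and
$0$ for $r\geq e$, and the other has ratio $\min\{\frac r2,\frac1{2r}\}$.
We determine all functions of $r$ that can be attained. The Pareto-optimal
ones are exactly the functions $\int_0^\infty e^{-t}f(t+\ln r)\,dt$, where
$f$ is a probability density bounded by~$1$. The two known algorithms
correspond to the uniform and the exponential density. Our negative result
holds for randomized algorithms, while our algorithms are deterministic,
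have additive constant~$1$, and also handle general profits.
As a consequence, the ratio need only decay polylogarithmically in the error:
any ratio below $\frac{e-1}{e}$ at $r=1$ can be combined with
$\Omega(1/(1+|\ln r|)^2)$ for all~$r$. We also find the optimal ratio for
every bounded range of errors and the optimal trade-off between the two known
algorithms. Finally, for Dual Bin Packing with any number of bins, we
characterize, with no additive term, what a deterministic algorithm can
guarantee as a function of the optimal profit.
\end{abstract}

\section{Introduction}

The subject of this paper is the Online Unit Profit Knapsack Problem. Items
with sizes in $(0,1]$ are revealed one by one, and each must be packed or
discarded for good before the next is seen. The packed items must have total
size at most~$1$, and the profit is their number. Offline, one simply packs
the items in order of increasing size until the next does not fit.

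An online algorithm cannot secure a constant fraction of the optimal profit,
since it does not know which sizes should count as small. Boyar, Favrholdt,
and Larsen~\cite{BFL22} proposed supplying this information as one number, a
prediction of the average item size in the optimal solution. The competitive
ratio then becomes a function of the prediction error. Doing well for one
error takes up space that is needed for another, so there is no single best
function. They exhibited two functions that cannot be improved everywhere.
We find all such functions, and many of them are far more tolerant of errors
than those two.

\subsection{Previous Work}

Let $r$ be the true average size divided by the predicted one. The algorithms
\AT and \ATup of~\cite{BFL22} have the competitive ratios
\[
c_{\AT}(r)=\max\left\{0,\ \min\left\{\frac{e-1}{e}\,r,\ \frac{e-r}{e}\right\}\right\}
\qquad\text{and}\qquad
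c_{\ATup}(r)=\min\left\{\frac r2,\ \frac1{2r}\right\}.
\]
Both use a threshold function that bounds the size of the $i$th largest
accepted item. The negative results of~\cite{BFL22} are for deterministic
algorithms. They show that $\frac{e-1}{e}$ is optimal for $r=1$, and that an
algorithm matching one of the two functions for $r\geq1$ cannot exceed it for
$r<1$. For \ATup, this is extended to the ratios $\frac1{zr}$ for
$r\geq\frac2z$, where $z\leq2$, which corresponds to rescaling the prediction.
We know of no later improvement for this prediction. Our algorithm generalizes
their threshold rule, and our adversary builds on their sequences of shrinking
items followed by tiny ones.

In the General Knapsack Problem, items have arbitrary profits, and the
\emph{importance} of an item is its profit divided by its size. No online
algorithm is competitive~\cite{MV95}, but for small items with importance in a
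known range $[L,U]$, the ratio $1/(1+\ln(U/L))$ is optimal~\cite{ZCL08}.
Other predictions studied for this problem include the total size of the items
of each importance~\cite{IKQP21}, the least importance in an optimal
solution~\cite{DKLSMH25}, and the total size of the input~\cite{WBZ25}. These
results are not comparable to ours. Limiting how much is accepted up to each
level of importance is an established idea; see the nested booking limits
analyzed by Ball and Queyranne~\cite{BQ09} and the budgets of Im et
al.~\cite{IKQP21}.

Angelopoulos et al.~\cite{ADEL24} introduced performance \emph{profiles},
which prescribe a ratio for each error, and gave an algorithm that decides
whether a step profile is feasible for one-way trading. The result closest in
form to ours is due to Dawid et al.~\cite{DRSSVV11}. They proved that a gambler
can lock in an increasing function $F$ of another gambler's highest capital if
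and only if $\int_1^\infty F(y)y^{-2}\,dy\leq1$, and they represented the
maximal such functions by probability measures. Related ideas give
logarithmic-type ratios for one-way trading~\cite{EFKT01,CFG15}. The same
integral expresses the capacity constraint in our work. In those problems,
however, the benchmark is a single best price, whereas an optimal knapsack
solution mixes items of different importance. This creates a second
constraint, on the slope of the function. We show that the two constraints
together are necessary and sufficient, even though items are indivisible.

Dual Bin Packing is the unit profit problem with $m$ knapsacks. It does not
allow competitive algorithms either; see~\cite{CJS16}. Borodin et
al.~\cite{BPS17} get close to optimal using trusted advice that describes a
rounded solution, for which they reserve space in advance. We also reserve
space, using the size classes of the Harmonic algorithm~\cite{LL85}.

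\subsection{Preliminaries}

An item $x$ has size $\size(x)\in(0,1]$, profit $p(x)\in(0,1]$, and importance
$\imp(x)=p(x)/\size(x)$. Profits are~$1$ unless we speak of \emph{general
profits}. The offline algorithm \OPT selects an optimal solution of least
total size, and $a$ is the total size of this solution divided by its total
profit. For unit profits, this is the average size used in~\cite{BFL22}. The
online algorithm receives a prediction $\guess>0$, and the error is
$r=a/\guess$. We write $z^+=\max\{z,0\}$ and $\mathbb{N}=\{0,1,2,\ldots\}$.

The profit of an algorithm \ALG on the sequence $\sigma$ is $\ALG(\sigma)$. For
a randomized algorithm, this is the expected profit, and the adversary is
oblivious. We let $c_{\ALG}(r)$ be the supremum of all $c$ for which there is
a constant $b$ such that
\[
\ALG(\sigma)\geq c\,\OPT(\sigma)-b
\quad\text{for all $\sigma$ and $\guess$ with $a=r\guess$.}
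\]
We allow $b$ to depend on $c$ and $r$, which strengthens the negative results.
The function $c_{\ALG}$ is the \emph{profile} of \ALG. It is
\emph{Pareto-optimal} if no algorithm, deterministic or randomized, has a
profile that is at least as large everywhere and larger somewhere.

A \emph{capped density} is a measurable function $f\colon\mathbb{R}\to[0,1]$
with $\int f\leq1$. It is \emph{full} if $\int f=1$. For any measurable
$f\colon\mathbb{R}\to[0,1]$, we define
\begin{equation}\label{eq:cf}
c_f(r)=\int_0^\infty e^{-t}f(t+\ln r)\,dt
      =r\int_{\ln r}^\infty e^{-t}f(t)\,dt .
\end{equation}

\subsection{Our Results}

Our main result, Theorem~\ref{thm:main}, is that \emph{the Pareto-optimal
profiles are exactly the functions $c_f$ for full capped densities $f$}.
For each $f$, a deterministic algorithm has profit at least
$c_f(r)\OPT(\sigma)-1$, even for general profits. Conversely, the profile of
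any randomized algorithm is bounded by some $c_f$, even for unit profits.
The uniform density on $[0,1]$ gives $c_{\AT}$, and the density $e^{-t}$ on
$[0,\infty)$ gives $c_{\ATup}$. Thus, these two profiles extend to general
profits, and not even randomization can improve them for all $r$ at once.

Other densities give the following improvements, proven in
Section~\ref{sec:tradeoffs}.
\begin{itemize}
\item If $r$ is known up to a factor $\theta$, the optimal ratio is the
  solution $\gamma$ to $\ln\frac1{1-\gamma}+\gamma\ln\theta=1$. This is about
  $1/\ln\theta$ for large $\theta$, where \ATup gives $1/(2\sqrt\theta)$.
\item For each $\beta\leq\frac12$, we determine the best ratio at $r=1$ among
  algorithms with ratio at least $\beta/r$ for all $r\geq1$. The endpoints of
  this trade-off are \AT and \ATup.
\item With no bound on $r$, any ratio below $\frac{e-1}e$ at $r=1$ can be
  combined with $\Omega(1/(1+|\ln r|)^2)$ for all $r$, and we determine
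  exactly which rates of decay are possible. This rate can also be obtained
  while strictly beating \ATup for every $r$ outside an arbitrarily short
  interval.
\end{itemize}

In Section~\ref{sec:dual}, we give a non-asymptotic counterpart for Dual Bin
Packing. A deterministic algorithm can guarantee profit $g(\OPT(\sigma))$ if
and only if an explicit list of unit fractions, derived from $g$, fits in the
bins. Given a prediction of the optimal profit, every $c_f$ is attained for
every $m$, up to an additive term of at most $\CEIL{\sqrt{\OPT(\sigma)}}$.

\section{The Nested Budget Algorithm}

A \emph{budget function} is a function $B\colon[0,\infty)\to[0,\infty)$ with
$B(0)=0$ such that
\begin{align}
&0\leq B(y')-B(y)\leq y'-y\quad\text{for all $y\leq y'$, and}\label{eq:slope}\\
&\vol(B):=\int_0^\infty\frac{B(y)}{y^2}\,dy\leq1.\label{eq:vol}
\end{align}
Algorithm~\ref{alg:nb} is parameterized by such a function. At any time,
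$P(y)$ denotes the total profit of the accepted items of importance at
most~$y$. The algorithm accepts whenever it can do so while keeping
$P\leq B$.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\For{each input item $x$}
  \If{$P(y)+p(x)\leq B(y)$ for all $y\geq\imp(x)$}
    \State Accept $x$
  \Else
    \State Reject $x$
  \EndIf
\EndFor
\end{algorithmic}
\caption{\textsc{Nested Budget}, $\NB_B$.}
\label{alg:nb}
\end{algorithm}

Since $B$ is nondecreasing, the condition only has to be tested at $\imp(x)$
and at the larger importances of accepted items. No test for space is needed.
Indeed, $\size(x)=p(x)\int_{\imp(x)}^\infty y^{-2}\,dy$, so for any algorithm,
\begin{equation}\label{eq:level}
\text{the total size of the accepted items equals }
\int_0^\infty\frac{P(y)}{y^2}\,dy .
\end{equation}
For $\NB_B$, this is at most $\vol(B)\leq1$.

Budget functions and capped densities are two descriptions of the same
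objects.

\begin{lemma}\label{lem:budget}
\leavevmode
\begin{enumerate}
\item The budget functions are exactly the functions
  $B_f(y)=\int_0^yf(-\ln u)\,du$, where $f$ is a capped density. Moreover,
  \[
  c_f(r)=rB_f(1/r)\qquad\text{and}\qquad
  \int_0^\infty c_f(r)\,\frac{dr}{r}=\vol(B_f)=\int f .
  \]
\item If $B$ is a budget function and $s>0$, then so is $y\mapsto B(sy)/s$.
\item If $B\leq B'$ are budget functions and $\vol(B)=1$, then $B=B'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Lipschitz functions are absolutely continuous. Hence, the functions with
$B(0)=0$ satisfying~\eqref{eq:slope} are exactly the functions $B_f$ with
$f\colon\mathbb{R}\to[0,1]$ measurable. Changing the order of integration,
\[
\vol(B_f)=\int_0^\infty f(-\ln u)\int_u^\infty\frac{dy}{y^2}\,du
=\int_0^\infty f(-\ln u)\,\frac{du}{u}=\int f .
\]
Substituting $u=e^{-t}/r$ gives $rB_f(1/r)=c_f(r)$, and substituting $y=1/r$
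gives $\int_0^\infty B_f(1/r)\,dr=\vol(B_f)$. The scaling in the second part
changes neither slopes nor volume. In the third part, $(B'(y)-B(y))/y^2$ is
continuous and nonnegative on $(0,\infty)$ and has integral at most zero.
\end{proof}

\section{The Attainable Profiles}\label{sec:main}

We first show that each $c_f$ is attained, and then that nothing more is
possible.

\subsection{Positive Result}

The analysis looks at the highest importance at which the budget caused a
rejection. Up to that point, the budget is almost used up, and above it,
nothing is lost.

\begin{lemma}\label{lem:profit}
Let $B$ be a budget function and $\sigma$ a sequence with general profits.
If $\sigma$ contains a set $O$ of items with total size $\lambda\in(0,1]$ and
total profit $\lambda w$, then
\[
\NB_B(\sigma)\geq\lambda B(w)-1 .
\]
\end{lemma}
\begin{proof}
If no item is rejected, the profit is at least $\lambda w\geq\lambda B(w)$.

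Otherwise, for each rejected item $x$, choose $y_x\geq\imp(x)$ such that
$P(y_x)+p(x)>B(y_x)$ when $x$ arrived. Let $y$ be the largest of these numbers.
Since $P(y)$ never decreases, the accepted items of importance at most $y$ end
up with total profit more than $B(y)-1$.

By the choice of $y$, all items of importance larger than $y$ are accepted.
The items of $O$ with importance at most $y$ have total profit at most
$\lambda y$, so those with larger importance have total profit at least
$\lambda(w-y)^+$. Thus,
\begin{align*}
\NB_B(\sigma)&\geq B(y)-1+\lambda(w-y)^+\\
&\geq\lambda\bigl(B(y)+(w-y)^+\bigr)-1,&&\text{since $\lambda\leq1$}\\
&\geq\lambda B(w)-1,&&\text{by~\eqref{eq:slope}.}\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm:positive}
Let $f$ be a capped density, and let $\NB^f$ be the algorithm that, given
$\guess$, runs $\NB_B$ with $B(y)=B_f(\guess y)/\guess$. For all $\guess$ and
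all sequences $\sigma$ with general profits,
\[
\NB^f(\sigma)\geq c_f(r)\,\OPT(\sigma)-1 .
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:budget}, $B$ is a budget function. We apply
Lemma~\ref{lem:profit} to the solution of \OPT, which has
$\lambda=a\,\OPT(\sigma)$ and $w=1/a$. Then
\[
\lambda B(w)=\frac{a}{\guess}\,B_f\!\left(\frac{\guess}{a}\right)\OPT(\sigma)
=c_f(r)\,\OPT(\sigma).\qedhere
\]
\end{proof}

The bound $p(x)\leq1$ is only a normalization. For arbitrary positive profits,
the same proof works with the largest profit in $\sigma$ as the additive term,
and the algorithm does not need to know this value.

\subsection{Negative Result}

We show that every algorithm is limited by some budget function. The sequences
used are defined in Algorithm~\ref{alg:adv}. Their rounds
enforce~\eqref{eq:vol}, and the optional final items enforce the upper bound on
the slope in~\eqref{eq:slope}.

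\begin{algorithm}[ht]
\begin{algorithmic}[1]
\For{each $y\in Y$ with $y\leq u$, in increasing order}
  \State Give $\FLOOR{y}$ items of size $1/y$ \Comment{Round $y$}
\EndFor
\If{$w>u$}
  \State $\ell\gets\FLOOR{u}-1$
  \State $s\gets\FLOOR{w}-\ell$
  \State Give $s$ items of size
     $z=\frac1s\left(\frac{\FLOOR{w}}{w}-\frac{\ell}{u}\right)$
\EndIf
\end{algorithmic}
\caption{The adversarial sequence $\sigma_Y(u,w)$, for a finite set
$Y\subset[1,\infty)$, $u\in Y$, and $w\geq u$.}
\label{alg:adv}
\end{algorithm}

\begin{lemma}\label{lem:sequence}
All sizes in $\sigma_Y(u,w)$ lie in $(0,1]$. On this sequence, \OPT accepts
$\FLOOR{w}$ items, and $a=1/w$.
\end{lemma}
\begin{proof}
If $w=u$, the smallest items are the $\FLOOR{w}$ items of size $1/w$. They fit
and leave less than $1/w$ free.

Now, let $w>u$. Then $\ell\geq0$ and $s\geq1$. Since
$\frac\ell u\leq1-\frac1u<1-\frac1w<\frac{\FLOOR w}{w}$, we have $z>0$, and since
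$\frac\ell u\geq\frac\ell w$, we have $z\leq\frac1w<\frac1u$. Hence, the
$\FLOOR w$ smallest items are the $s$ final items and $\ell$ items from
round~$u$. Their total size is $\FLOOR w/w$. The remaining space is less than
$1/w$, while all other items have size at least $1/u$.
\end{proof}

\begin{lemma}\label{lem:extract}
Fix a randomized algorithm \ALG and the prediction given to it. For $w\geq1$,
let $G(w)$ be the infimum of $\ALG(\sigma)$ over the unit profit sequences with
$a=1/w$ and $\OPT(\sigma)=\FLOOR w$. There is a budget function $B$ with
$B(w)\geq G(w)-2$ for all $w\geq1$.
\end{lemma}
\begin{proof}
For $u\geq0$, define
\[
D(u)=\sup_{w\geq1}\bigl(G(w)-(w-u)^+\bigr)
\qquad\text{and}\qquad B(u)=(D(u)-2)^+ .
\]
Since $G(w)\leq w$, we have $D(u)\leq u$, so $B$ is finite and vanishes on
$[0,2]$. Each function in the supremum satisfies~\eqref{eq:slope}, and therefore
so do $D$ and $B$. Choosing $w=u$ shows that $B\geq G-2$ on $[1,\infty)$. It
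remains to prove that $\vol(B)\leq1$.

Let $\eps>0$ and $1=u_0<u_1<\cdots<u_k=M$. For each $i$, choose $w_i\geq1$ with
$G(w_i)-(w_i-u_i)^+\geq D(u_i)-\eps$, and let $Y$ consist of all the $u_i$ and
$w_i$. On the sequence consisting of all rounds $y\in Y$, let $A(y)$ be the
expected number of accepted items of importance at most $y$. The function $A$ is
nondecreasing. Since \ALG is online, for $u\in Y$, its expected profit on the
prefix $\sigma_Y(u,u)$ is $A(u)$. We claim that
\begin{equation}\label{eq:claim}
A(u)\geq G(w)-(w-u)^+-2\qquad\text{for all $u,w\in Y$.}
\end{equation}

\medskip\noindent\textbf{Case 1: $w\leq u$.}
By Lemma~\ref{lem:sequence}, $G(w)\leq\ALG(\sigma_Y(w,w))=A(w)\leq A(u)$.

\medskip\noindent\textbf{Case 2: $w>u$.}
The sequence $\sigma_Y(u,w)$ consists of $\sigma_Y(u,u)$ and
$s=\FLOOR w-\FLOOR u+1\leq w-u+2$ further items. By Lemma~\ref{lem:sequence},
$G(w)\leq\ALG(\sigma_Y(u,w))\leq A(u)+w-u+2$.

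\medskip
This proves~\eqref{eq:claim}. As $A\geq0$, it follows that
$A(u_i)\geq B(u_i)-\eps$ for all $i$. Taking expectations in~\eqref{eq:level},
\[
1\geq\int_1^M\frac{A(y)}{y^2}\,dy
\geq\sum_{i=0}^{k-1}A(u_i)\left(\frac1{u_i}-\frac1{u_{i+1}}\right)
\geq\sum_{i=0}^{k-1}B(u_i)\left(\frac1{u_i}-\frac1{u_{i+1}}\right)-\eps .
\]
The function $B$ is continuous and does not depend on $\eps$ or the partition.
Letting $\eps$ and the mesh of the partition tend to zero gives
$\int_1^MB(y)y^{-2}\,dy\leq1$. Since $M$ is arbitrary, $\vol(B)\leq1$.
\end{proof}

\begin{theorem}\label{thm:negative}
For every randomized algorithm \ALG for unit profits, there is a full capped
density $f$ such that $c_{\ALG}(r)\leq c_f(r)$ for all $r>0$.
\end{theorem}
\begin{proof}
Let $G_n$ and $B_n$ be the functions of Lemma~\ref{lem:extract} for
$\guess=1/n$. By Lemma~\ref{lem:budget}, the functions $y\mapsto B_n(ny)/n$ are
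budget functions. They are $1$-Lipschitz and vanish at $0$, so by the
Arzel\`a--Ascoli theorem, a subsequence converges at every point of
$[0,\infty)$. The limit satisfies~\eqref{eq:slope}, and by Fatou's lemma, it
satisfies~\eqref{eq:vol}. Thus, it equals $B_f$ for some capped density~$f$.

Consider any $r>0$ and $c<c_{\ALG}(r)$, and let $b$ be a corresponding additive
constant. For $n\geq r$, the sequences defining $G_n(n/r)$ have
$a=r/n=r\guess$. Hence,
\[
\frac{B_n(n/r)}{n}\geq\frac{G_n(n/r)-2}{n}\geq\frac{c\FLOOR{n/r}-b-2}{n}.
\]
Along the subsequence, this gives $B_f(1/r)\geq c/r$, that is, $c_f(r)\geq c$.

If $f$ is not full, we raise it to $1$ on an interval $[0,s]$, with $s$ chosen
to make the integral equal to~$1$. This does not decrease $c_f$.
\end{proof}

The positive and the negative result together give the characterization.

\begin{theorem}\label{thm:main}
Let $c\colon(0,\infty)\to[0,1]$ be any function. The following are equivalent.
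\begin{enumerate}
\item Some randomized algorithm for unit profits has $c_{\ALG}\geq c$.
\item There is a full capped density $f$ with $c_f\geq c$.
\item Some deterministic algorithm has
  $\ALG(\sigma)\geq c(r)\OPT(\sigma)-1$ for all predictions and all sequences
  with general profits.
\end{enumerate}
The Pareto-optimal profiles are exactly the functions $c_f$ with $f$ a full
capped density.
\end{theorem}
\begin{proof}
The first statement implies the second by Theorem~\ref{thm:negative}, the
second implies the third by Theorem~\ref{thm:positive}, and the third clearly
implies the first.

Let $f$ be full, and suppose that $c_{\ALG}\geq c_f$. By
Theorem~\ref{thm:negative}, $c_f\leq c_{\ALG}\leq c_{f'}$ for some capped
density $f'$. Then $B_f\leq B_{f'}$, so Lemma~\ref{lem:budget} gives equality
throughout. Thus, $c_f$ is the profile of $\NB^f$ and is Pareto-optimal.
Conversely, any Pareto-optimal profile is bounded by one of these profiles and
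must therefore equal it.
\end{proof}

\section{Explicit Trade-Offs}\label{sec:tradeoffs}

By Theorem~\ref{thm:main} and Lemma~\ref{lem:budget}, a guarantee $c$ is
attainable if and only if some budget function has $B(y)\geq y\,c(1/y)$ for all
$y>0$. We apply this in three settings. All algorithms in this section are
deterministic and have additive constant~$1$, and all negative statements
include randomized algorithms.

\subsection{Bounded Errors}

\begin{theorem}\label{thm:bounded}
Let $0<r_1\leq r_2$ and $\theta=r_2/r_1$. The largest ratio that can be
guaranteed for all $r\in[r_1,r_2]$ is the unique $\gamma\in(0,1)$ with
\[
\ln\frac1{1-\gamma}+\gamma\ln\theta=1 .
\]
It satisfies $1/(\frac{e}{e-1}+\ln\theta)\leq\gamma\leq1/(1+\ln\theta)$.
\end{theorem}
\begin{proof}
The left-hand side increases from $0$ to $\infty$ on $(0,1)$, so $\gamma$ is
well defined. Let
\[
B(y)=\begin{cases}
\bigl(y-(1-\gamma)/r_2\bigr)^+,&\text{if }y\leq1/r_2\\
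\gamma y,&\text{if }1/r_2\leq y\leq1/r_1\\
\gamma/r_1,&\text{if }y\geq1/r_1 .
\end{cases}
\]
This function satisfies~\eqref{eq:slope}. The three pieces contribute
$\ln\frac1{1-\gamma}-\gamma$, $\gamma\ln\theta$, and $\gamma$ to the volume, so
$\vol(B)=1$, and the ratio $\gamma$ is attained.

If a budget function $B'$ is at least $\gamma y$ on $[1/r_2,1/r_1]$,
then~\eqref{eq:slope} implies that $B'\geq B$ everywhere. By
Lemma~\ref{lem:budget}, $B'=B$, so no larger ratio is possible.

Finally, $\gamma\leq\frac{e-1}e$, and in this range, convexity gives
$\gamma\leq\ln\frac1{1-\gamma}\leq\frac{e}{e-1}\gamma$.
\end{proof}

For $\theta=1$, the theorem extends the bound of $\frac{e-1}e$ for accurate
predictions to randomized algorithms. The uniqueness of $B$ gives more: any
algorithm with ratio $\frac{e-1}{e}$ at the single point $r=1$ has profile at
most $c_{\AT}$, and hence ratio $0$ for all $r\geq e$.

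With the prediction rescaled in the best way, \AT and \ATup guarantee
$\frac{e-1}{e-1+\theta}$ and $\frac1{2\sqrt\theta}$ on $[r_1,r_2]$.
Table~\ref{tab:bounded} compares the three values.

\begin{table}[ht]
\centering
\begin{tabular}{l|cccc}
$\theta$&$2$&$4$&$10$&$100$\\\hline
\AT~\cite{BFL22}&0.462&0.300&0.146&0.016\\
\ATup~\cite{BFL22}&0.353&0.250&0.158&0.050\\
Theorem~\ref{thm:bounded}&0.485&0.378&0.287&0.175
\end{tabular}
\caption{Competitive ratios, rounded down, when $a$ is known up to a factor $\theta$.}
\label{tab:bounded}
\end{table}

\subsection{Between the Two Known Algorithms}

Next, we consider the guarantee $\frac1{zr}$ for $z>2$, the range not covered
by the trade-off in~\cite{BFL22}. We write $\beta$ for $1/z$.

\begin{theorem}\label{thm:between}
For $\tau\in[0,1]$, let
\[
\alpha=1-\left(1-\frac\tau2\right)e^{\tau-1}
\qquad\text{and}\qquad
\beta=\frac\tau2\,e^{1-\tau}.
\]
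Among the algorithms with $c_{\ALG}(r)\geq\beta/r$ for all $r\geq1$, the maximum
of $c_{\ALG}(1)$ is $\alpha$.
\end{theorem}
\begin{proof}
As $\tau$ goes from $0$ to $1$, $\alpha$ decreases from $\frac{e-1}e$ to
$\frac12$, and $\beta$ increases from $0$ to $\frac12$. In particular,
$\alpha\geq\beta$. Let $u=e^{\tau-1}$ and
\[
B(y)=\begin{cases}
\beta y^2,&\text{if }y\leq u\\
y-(1-\alpha),&\text{if }u\leq y\leq1\\
\alpha,&\text{if }y\geq1 .
\end{cases}
\]
The first two pieces both equal $\tau u/2$ at $u$, and the slope of the first is
at most $2\beta u=\tau$, so~\eqref{eq:slope} holds. Using
$(1-\alpha)/u=1-\tau/2$,
\[
\vol(B)=\beta u+\ln\frac1u-(1-\alpha)\left(\frac1u-1\right)+\alpha
=\frac\tau2+(1-\tau)-\left(1-\frac\tau2\right)+1=1 .
\]
On $[u,1]$, the function $B(y)-\beta y^2$ is concave, with values $0$ and
$\alpha-\beta\geq0$ at the endpoints. Thus, $B(y)\geq\beta y^2$ for all
$y\leq1$, and $B(1)=\alpha$, which proves the positive part.

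Suppose that a budget function has $B'(y)\geq\beta y^2$ for $y\leq1$ and
$B'(1)\geq\alpha$. By~\eqref{eq:slope}, $B'\geq B$ everywhere. Hence, $B'=B$ by
Lemma~\ref{lem:budget}, and $B'(1)=\alpha$.
\end{proof}

\subsection{Unbounded Errors}

The area under a profile is at most $1$ when $r$ is drawn on a logarithmic
scale. This is the only obstacle to slow decay.

\begin{theorem}\label{thm:decay}
Let $h\colon[0,\infty)\to(0,1]$ be nonincreasing.
\begin{enumerate}
\item If $\int h<\infty$, then for every $\alpha<\frac{e-1}e$, there are a
  $\delta>0$ and an algorithm with $c_{\ALG}(1)\geq\alpha$ and
  $c_{\ALG}(r)\geq\delta h(|\ln r|)$ for all $r>0$.
\item If $\int h=\infty$ and $\delta>0$, then no algorithm has
  $c_{\ALG}(r)\geq\delta h(|\ln r|)$ for all $r\geq1$, and none has it for all
  $r\leq1$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first part, let $\psi(t)=h((|t|-1)^+)$ and
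$M=\max\{1,\int\psi\}<\infty$. For $t\in[0,1]$, we have
$\psi(t+\ln r)\geq h(|\ln r|)$, so
$c_\psi(r)\geq\frac{e-1}{e}h(|\ln r|)$. Choose $\eta\in(0,1)$ with
$(1-\eta)\frac{e-1}e\geq\alpha$, and let
$f=(1-\eta)\mathbf{1}_{[0,1]}+\frac\eta M\psi$. This is a capped density. Since
$c_f$ is linear in $f$, the algorithm $\NB^f$ has both properties, with
$\delta=\frac\eta M\cdot\frac{e-1}e$.

In the second part, Theorem~\ref{thm:negative} would give a capped density
with $\int_0^\infty c_f(r)\frac{dr}r\geq\delta\int h=\infty$, contradicting
Lemma~\ref{lem:budget}.
\end{proof}

Thus, the rate $(1+|\ln r|)^{-1-\eps}$ is attainable for every $\eps>0$, but not
for $\eps=0$.

Since \ATup is Pareto-optimal, any other algorithm that gains somewhere must
lose somewhere. The loss can, however, be made arbitrarily small and confined to
an arbitrarily short interval.

\begin{theorem}\label{thm:outside}
For any $1\leq r_1<r_2$, there are a $\delta>0$ and an algorithm such that
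\begin{enumerate}
\item $c_{\ALG}(r)>c_{\ATup}(r)$ for all $r\notin(r_1,r_2)$,
\item $c_{\ALG}(r)>(r_1/r_2)^2\,c_{\ATup}(r)$ for all $r\in(r_1,r_2)$, and
\item $c_{\ALG}(r)\geq\delta/(1+|\ln r|)^2$ for all $r>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $f_0(t)=e^{-t}$ for $t\geq0$ and $f_0(t)=0$ for $t<0$, so that
$c_{f_0}=c_{\ATup}$. Let $t_i=\ln r_i$ for $i=1,2$. Since $0<f_0<1$ on
$(t_1,t_2)$, there is a $t^*\in(t_1,t_2)$ with
\[
\int_{t_1}^{t^*}e^{-t}\,dt=\int_{t_1}^{t_2}e^{-t}f_0(t)\,dt .
\]
Let $\varphi$ be $1$ on $(t_1,t^*)$, $0$ on $[t^*,t_2)$, and $f_0$ elsewhere.
Then $\int_{t_1}^{t_2}e^{-t}(f_0-\varphi)\,dt=0$, so by~\eqref{eq:cf},
$c_\varphi(r)=c_{f_0}(r)$ for $r\notin(r_1,r_2)$. This change saves mass:
\[
\eta:=1-\int\varphi=\int_{t_1}^{t_2}(f_0-\varphi)\,dt
=\int_{t_1}^{t_2}(f_0-\varphi)\bigl(1-e^{t^*-t}\bigr)\,dt>0,
\]
because both factors are negative for $t<t^*$ and positive for $t>t^*$.

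We spend the saved mass on $\psi(t)=\min\{1,t^{-2}\}$, which has integral $4$
and exceeds $f_0(t)$ for all $t\neq0$. The function
$f=(1-\frac\eta4)\varphi+\frac\eta4\psi$ is a capped density, and we use
$\NB^f$. The first claim follows from $c_\psi>c_{f_0}$. By~\eqref{eq:cf},
$c_f(r)/r$ is nonincreasing, so for $r\in(r_1,r_2)$,
\[
c_f(r)\geq\frac r{r_2}\,c_f(r_2)>\frac{r}{2r_2^2}
>\left(\frac{r_1}{r_2}\right)^2\frac1{2r}.
\]
Finally, $\psi(t+\ln r)\geq(1+|\ln r|)^{-2}$ for $t\in[0,1]$, which gives the
third claim with $\delta=\frac\eta4\cdot\frac{e-1}e$.
\end{proof}

\section{Dual Bin Packing}\label{sec:dual}

In this section, there are $m\geq1$ bins of capacity $1$, and an accepted item
must be placed in a bin immediately and permanently.

Theorem~\ref{thm:positive} carries over with additive constant $m$. To see this,
divide all sizes and $\guess$ by $m$, which preserves $r$, and simulate $\NB^f$.
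An optimal solution for $m$ bins now has total size at most $1$, so
Lemma~\ref{lem:profit} applies to it. Lay out the items accepted in the
simulation consecutively on $[0,m]$, with their original sizes, and regard
$[j-1,j]$ as bin $j$. At most $m-1$ of them cross a boundary between bins, and
these are rejected.

If the guarantee is expressed in terms of the optimal profit instead, we can
remove the additive term altogether. Let $g\colon\mathbb{N}\to[0,\infty)$ with
$g(n)\leq n$. An algorithm \emph{guarantees} $g$ if
$\ALG(\sigma)\geq g(\OPT(\sigma))$ for all unit profit sequences $\sigma$.
A prediction of the optimal profit can be built into both $g$ and the algorithm,
so this covers all algorithms using such a prediction. Define
\[
\bar g(k)=\sup_{n\in\mathbb{N}}\bigl(g(n)-(n-k)^+\bigr),\qquad k\in\mathbb{N}.
\]
Then $\bar g\geq g$, $\bar g(0)=0$, and $0\leq\bar g(k+1)-\bar g(k)\leq1$. If
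$g$ is integer-valued, so is $\bar g$.

For $k\geq1$, \emph{slot $k$} is a placeholder of size $1/\CEIL{k/m}$. A
possibly infinite set $S$ of slots is \emph{packable} if it can be distributed
among the $m$ bins with total size at most $1$ in each.

\subsection{Positive Result}

Algorithm~\ref{alg:slots} divides the bins into slots before any item arrives.
Each slot holds at most one item. For any item, only finitely many slots are
large enough, so the algorithm is well defined.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\State Fix a packing of the slots of $S$ into the bins
\For{each input item $x$}
  \If{some empty slot has size at least $\size(x)$}
    \State Place $x$ in a smallest such slot
  \Else
    \State Reject $x$
  \EndIf
\EndFor
\end{algorithmic}
\caption{$\SLOTS_S$, for a packable set $S$.}
\label{alg:slots}
\end{algorithm}

\begin{lemma}\label{lem:slots}
$\SLOTS_S$ guarantees the function $s(n)=|S\cap\{1,\ldots,n\}|$.
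\end{lemma}
\begin{proof}
This is clear if all slots are used. Otherwise, let $1/q$ be the size of a
largest slot that is empty at the end. As this slot was always available, every
item of size at most $1/q$ was accepted and placed in a slot of size at most
$1/q$. Let $k=m(q-1)$. The $s(k)$ slots larger than $1/q$ are all used, and hence
by items larger than $1/q$. No bin holds $q$ such items, so at least
$(\OPT(\sigma)-k)^+$ items of $\sigma$ have size at most $1/q$. Thus,
\[
\SLOTS_S(\sigma)\geq s(k)+(\OPT(\sigma)-k)^+\geq s(\OPT(\sigma)).\qedhere
\]
\end{proof}

Slots of total size at most $m$ are almost packable, which gives a simple
sufficient condition.

\begin{theorem}\label{thm:dualpositive}
If
\begin{equation}\label{eq:sum}
\sum_{q=1}^\infty\frac{\bar g(mq)}{q(q+1)}\leq m,
\end{equation}
then some deterministic algorithm has profit at least
$g(n)-\min\{m,\CEIL{n/m}\}$ whenever $\OPT(\sigma)=n$.
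\end{theorem}
\begin{proof}
The increments of $\FLOOR{\bar g}$ are $0$ or $1$, so there is a set $S$ with
$|S\cap\{1,\ldots,n\}|=\FLOOR{\bar g(n)}$ for all $n$. It has
$\FLOOR{\bar g(mq)}$ slots of size at least $1/q$. Since
$\frac1j=\sum_{q\geq j}\frac1{q(q+1)}$, its total size is
$\sum_q\FLOOR{\bar g(mq)}/(q(q+1))\leq m$.

Lay out the slots consecutively on $[0,m]$, largest first. If there are
$d\geq1$ slots of size $1/q$, they occupy an interval of length $d/q$. If $q=1$,
or if this interval has no integer in its interior, each of them lies within one
bin. Otherwise, the interval contains at least $d-1$ intervals of the form
$[i/q,(i+1)/q]$ with $i\in\mathbb{N}$, each within one bin. We move $d-1$ of the
slots there and discard one.

The remaining set is packable. At most $m-1$ slots are discarded in total, and
at most one for each $q\geq2$. Hence, for $n\geq1$, at most
$\min\{m,\CEIL{n/m}\}-1$ of the slots $1,\ldots,n$ are discarded. Since
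$\FLOOR{\bar g(n)}>g(n)-1$, the result follows from Lemma~\ref{lem:slots}.
\end{proof}

\begin{corollary}\label{cor:dual}
Let $f$ be a capped density. Given a prediction $\hat n>0$ of the optimal
profit, a deterministic algorithm for $m$ bins obtains
\[
\ALG(\sigma)\geq c_f\!\left(\frac{\hat n}{\OPT(\sigma)}\right)\OPT(\sigma)
-\min\left\{m,\left\lceil\sqrt{\OPT(\sigma)}\right\rceil\right\}
\]
on every nonempty sequence $\sigma$.
\end{corollary}
\begin{proof}
Let $g(n)=\hat nB_f(n/\hat n)$, which equals $c_f(\hat n/n)\,n$ for $n\geq1$.
By~\eqref{eq:slope}, $\bar g=g$. By Lemma~\ref{lem:budget},
$B(y)=\frac{\hat n}mB_f(my/\hat n)$ is a budget function, so
\[
\sum_{q=1}^\infty\frac{g(mq)}{q(q+1)}
=m\sum_{q=1}^\infty\int_q^{q+1}\frac{B(q)}{y^2}\,dy\leq m\vol(B)\leq m .
\]
Now apply Theorem~\ref{thm:dualpositive}, noting that
$\min\{m,\CEIL{n/m}\}\leq\CEIL{\sqrt n}$.
\end{proof}

\subsection{Negative Result}

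Any algorithm can be forced to pack what is essentially a set of slots.

\begin{lemma}\label{lem:dualnegative}
Suppose that \ALG guarantees $g$, and let $Q\geq1$ be an integer. There are
random variables $X_1,\ldots,X_Q$ with values in $\mathbb{N}$, constant if \ALG
is deterministic, such that
\begin{enumerate}
\item $\mathbb{E}[X_1+\cdots+X_q]\geq\bar g(mq)$ for all $q\leq Q$, and
\item the collection with $X_q$ items of size $1/q$, for $q=1,\ldots,Q$, always
  fits in $m$ bins.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\eps=\frac{1}{2(Q+1)!}$. In round $q=1,\ldots,Q$, the adversary gives $mq$
items of size $(1-\eps)/q$. Let $X_q$ be the number of items accepted in
round~$q$.

Since $\eps<\frac1{q+1}$, no bin holds $q+1$ items from the first $q$ rounds, so
the optimal profit after round $q$ is $mq$. Each item raises the optimal profit
by at most one. Hence, for $n\leq mq$, some prefix of the first $q$ rounds has
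optimal profit $n$, and $\mathbb{E}[X_1+\cdots+X_q]\geq g(n)$. For $n>mq$, let
round $q$ be followed instead by $n-mq$ items of total size $\eps$. The optimal
profit is then exactly $n$, so
$\mathbb{E}[X_1+\cdots+X_q]+n-mq\geq g(n)$. This proves the first part.

For the second part, enlarge each accepted item from $(1-\eps)/q$ to $1/q$. The
content of each bin becomes a multiple of $1/Q!$ that is at most
$\frac1{1-\eps}\leq1+2\eps<1+\frac1{Q!}$. It is therefore at most~$1$.
\end{proof}

\begin{theorem}\label{thm:dual}
Let $m\geq1$ and $g\colon\mathbb{N}\to[0,\infty)$ with $g(n)\leq n$.
\begin{enumerate}
\item If $g$ is integer-valued, then a deterministic algorithm can guarantee
  $g$ if and only if $S_g=\{k\geq1\mid\bar g(k)>\bar g(k-1)\}$ is packable.
\item If a randomized algorithm guarantees $g$, then~\eqref{eq:sum} holds.
\end{enumerate}
\end{theorem}
\begin{proof}
In the first part, $|S_g\cap\{1,\ldots,n\}|=\bar g(n)\geq g(n)$, so sufficiency
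follows from Lemma~\ref{lem:slots}. For necessity, fix $Q$ and take the
collection from Lemma~\ref{lem:dualnegative}. For each $q\leq Q$, it has at least
$\bar g(mq)$ items of size at least $1/q$, and $S_g$ has exactly $\bar g(mq)$
slots of size at least $1/q$. Hence, the $i$th largest slot of
$S_g\cap\{1,\ldots,mQ\}$ can take the place of the $i$th largest item. Thus, all
finite initial segments of $S_g$ are packable. Each slot has only $m$ possible
bins, so $S_g$ is packable by K\H{o}nig's lemma.

For the second part, Lemma~\ref{lem:dualnegative} gives, for every $Q$,
\[
m\geq\mathbb{E}\left[\sum_{j=1}^Q\frac{X_j}{j}\right]
\geq\sum_{q=1}^Q\frac{\mathbb{E}[X_1+\cdots+X_q]}{q(q+1)}
\geq\sum_{q=1}^Q\frac{\bar g(mq)}{q(q+1)}.\qedhere
\]
\end{proof}

By Theorems~\ref{thm:dualpositive} and~\ref{thm:dual}, randomization improves
a guarantee by at most $\min\{m,\CEIL{n/m}\}$ items when the optimal profit is
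$n$. For a single knapsack, this is one item, and the condition for
deterministic algorithms is simply $\sum_{k\in S_g}1/k\leq1$. For example, if
the optimal profit is known to be $n$, the number of items that a deterministic
algorithm can be sure to accept is exactly the largest $j\leq n$ with
$\frac1{n-j+1}+\cdots+\frac1n\leq1$.

\end{document}
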